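# The Chang–Cooper Scheme under Feedback Control of the Diffusion: A Sharp Hölder Threshold in the Periodic Elliptic Case and an SIRS Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal values produced by the Chang–Cooper scheme for Fokker–Planck control problems in which a feedback control enters the diffusion matrix. We first consider smooth, periodic, uniformly elliptic problems with a nonconstant running cost and a control that acts on every diagonal diffusion coefficient. With arithmetic averages at cell faces and a parabolic time step, the discrete optimal values over a ball of $C^\alpha$ converge to the true value when $\alpha>1/3$. They fail to do so when $\alpha<1/3$, and also when $\alpha=1/3$ and the ball is large. Below the threshold, every smooth positive curve of probability densities with the given initial datum is a limit of discrete solutions whose controls tend to a constant in $C^\alpha$. Every analytic, symmetric, homogeneous face mean has such a threshold $1/n$, with $n$ odd, except the logarithmic mean, which gives convergence for all $\alpha>0$.

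The failure also occurs in the degenerate SIRS model of Parkinson and Roy. Take their parameters, the classical Chang–Cooper weights, arithmetic face averages and only box constraints on the controls. Then the discrete optimal values in their first two scenarios have upper limit at most $0.09$, whereas the corresponding continuous costs always exceed $0.108$ and $2$.

## 1. Introduction

When the rates in an epidemic model are uncertain, an intervention that changes a rate also changes the size of its fluctuations. The control then appears in the diffusion matrix of the associated Fokker–Planck (FP) equation. Parkinson and Roy [11] recently studied feedback controls of this kind for a susceptible–infected–recovered–susceptible (SIRS) model. Their analysis assumes a uniform Lipschitz bound on the controls. Their computations combine a Chang–Cooper discretization with a sequential quadratic Hamiltonian (SQH) iteration that imposes only pointwise bounds. We ask how far the Lipschitz bound can be weakened before the discrete problem stops approximating the continuous one.

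The Chang–Cooper scheme [3] is a standard tool in FP control [1]. Mohammadi and Borzì [9] proved its stability and second-order accuracy for regular coefficients, and Li and Liu [8] analyzed related schemes as jump processes. Heida, Kantner and Stephan [6] compared a family of fluxes indexed by means, again for regular coefficients. Wang, Peskin and Elston [13] stressed that a discretization should preserve detailed balance if it is to avoid artificial currents. Pareschi and Zanella [12] preserved steady states by integrating the ratio of drift to diffusion exactly over each cell. In an optimal control problem, however, the coefficients are chosen after the mesh, so error bounds must hold uniformly over the admissible set. We know of no earlier result identifying the regularity that this requires.

The obstruction can be described briefly. Let $h$ be the mesh size and $z$ the increment of $\log D$ across a face, where $D$ is the diffusion coefficient. With arithmetic face averages, the scheme carries a numerical viscosity of about $Dz^2/12$. On a density proportional to $1/D$, this viscosity acts as a drift $Dz^3/(12h)$. A sawtooth with increments $(\varepsilon,\varepsilon,-2\varepsilon)$ is periodic, but the cubes of its increments do not sum to zero. A control of amplitude $h^{1/3}$ can therefore create a drift of order one.

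This paper makes three contributions. First, for periodic uniformly elliptic problems in any dimension, we prove that the fully discrete cost converges uniformly over Hölder balls above the threshold (Theorem 3.3). The scheme includes the centered cross-diffusion term of [11], which is not monotone. Second, when the control acts on each diagonal coefficient, we show that the spurious drift can be any smooth vector field. This makes the threshold sharp, along with the convergence rate just above it (Theorem 3.5). Third, we show that the same mechanism gives wrong limiting values in two of the experiments of [11] (Theorem 4.3).

Some ingredients have precedents in other settings. The count $h^{3\alpha-1}$ is the one in the Constantin–E–Titi proof of energy conservation for the Euler equations [4]. Symmetric quadrature rules are known to violate the chain rule along rough paths through odd-order variations [5]. Our approximate solution is a two-scale expansion of the kind used in homogenization [2].

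Section 2 describes the problem and the scheme. Section 3 contains the periodic analysis, Section 4 treats the SIRS model, and Section 5 records what remains open.

## 2. A controlled FP equation and its discretization

We consider

$$\rho_t+\nabla\cdot(F(x,u)\rho)=\sum_{k,l=1}^d\partial_{x_k}\partial_{x_l}(D_{kl}(x,u)\rho),\qquad \rho(\cdot,0)=\rho_0,\tag{2.1}$$

with the cost

$$J(u)=\int_0^T\!\!\int_\Omega\big(\ell(u)+G\rho\big)\,dx\,dt+\int_\Omega K\rho(\cdot,T)\,dx .$$

Controls $u(x,t)$ take values in a compact box $R_U$ with nonempty interior. For $0<\alpha\le1$ and $M>0$, let $U(\alpha,M)$ be the set of controls whose Hölder seminorm in $(x,t)$ satisfies $[u]_\alpha\le M$. Until Section 4 we assume the following.

**(A)** The domain is $\Omega=(\mathbb R/\mathbb Z)^d$. The coefficients $F,D$ are smooth, and $D$ is symmetric with eigenvalues in $[\lambda_0,\lambda_0^{-1}]$ for some $\lambda_0>0$. The function $\ell$ is Lipschitz, $G(x)$ and $K(x)$ are smooth, and $\rho_0$ is a smooth positive probability density.

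For the negative results in Section 3 we also assume:

**(B)** The function $G$ is not constant. For each $k$ there is an index $j(k)$ such that $\partial_{u_{j(k)}}D_{kk}\ne0$ on $\Omega\times\operatorname{int}R_U$.

Write $L_u=F(x,u)\cdot\nabla+D(x,u):\nabla^2$. We use two classical facts about uniformly parabolic equations with Hölder coefficients [7, Ch. IV]. First, the fundamental solution yields a curve of probability densities $\rho$ solving (2.1), in the sense that

$$\frac d{dt}\int_\Omega\varphi\rho\,dx=\int_\Omega(\varphi_t+L_u\varphi)\rho\,dx\qquad\text{for all }\varphi\in C^{2,1}.\tag{2.2}$$

Second, for $0<r<\alpha$, the solution of

$$q_t+L_uq=-G,\qquad q(\cdot,T)=K\tag{2.3}$$

is bounded in $C^{2+r,1+r/2}$, uniformly over $u\in U(\alpha,M)$. Together these give

$$J(u)=\int_0^T\!\!\int_\Omega\ell(u)\,dx\,dt+\int_\Omega q(\cdot,0)\rho_0\,dx.\tag{2.4}$$

### 2.1 The scheme

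Let $h=1/N$, $\Delta t=T/N_t$ and $t_m=m\Delta t$. The symbols $\partial_k^+,\partial_k^-,\partial_k^0$ denote forward, backward and centered difference quotients. Set $\partial^h_{kk}=\partial_k^-\partial_k^+$, and $\partial^h_{kl}=\partial_k^0\partial_l^0$ for $k\ne l$. When a direction $k$ is understood, write $f^+(x)=f(x+he_k)$ and $\bar f=(f+f^+)/2$.

The coefficients $F(x,u(x,t_m))$ and $D(x,u(x,t_m))$ are sampled at the nodes. On the face between $x$ and $x+he_k$, put

$$\widehat D=\Theta(D_{kk},D_{kk}^+),\qquad \widetilde B=\bar F_k-\partial_k^+D_{kk},\qquad w=\frac{h\widetilde B}{\widehat D},\qquad \vartheta=\frac1w-\frac1{e^w-1}.$$

The rule for the face value $\widehat D$ is not specified in [11]. We allow any *mean* $\Theta$, by which we understand a positive, real analytic, symmetric function on $(0,\infty)^2$ that is homogeneous of degree one and has $\Theta(1,1)=1$. With $\mathfrak B(w)=w/(e^w-1)$, the Chang–Cooper flux is

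$$\mathcal F_k=\widetilde B\big((1-\vartheta)f+\vartheta f^+\big)-\widehat D\,\partial_k^+f=\frac{\widehat D}h\big(\mathfrak B(-w)f-\mathfrak B(w)f^+\big).\tag{2.5}$$

As in [11], we use centered mixed differences and explicit time stepping:

$$f^{m+1}=f^m+\Delta t\,\mathcal A^mf^m,\qquad \mathcal Af=-\sum_k\partial_k^-\mathcal F_k+\sum_{k\ne l}\partial^h_{kl}(D_{kl}f).\tag{2.6}$$

The initial value $f^0$ is $\rho_0$, sampled and normalized to unit mass. With $\langle f,g\rangle=h^d\sum_xf(x)g(x)$, define

$$J_h(u)=\Delta t\sum_{m<N_t}\big(\langle\ell(u(\cdot,t_m)),1\rangle+\langle G,f^m\rangle\big)+\langle K,f^{N_t}\rangle .$$

We compare the values

$$V(\alpha,M)=\inf_{U(\alpha,M)}J,\qquad V_h(\alpha,M)=\inf_{U(\alpha,M)}J_h .$$

Throughout, $h$ is sufficiently small and $\Delta t\le c_0h^2$. Under (A), the constant $c_0\le\lambda_0/(4d)$ depends only on $d$ and $\lambda_0$, and is fixed in Lemma 3.2. All constants are independent of $h$ and $\Delta t$.

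### 2.2 The numerical viscosity

Let $\Theta_{\log}(a,b)=(b-a)/(\log b-\log a)$. The ratio $\Theta/\Theta_{\log}$ is an even analytic function of $z=\log(b/a)$, equal to $1$ at $z=0$.

**Definition 2.1.** The *order* of $\Theta_{\log}$ is $n=\infty$. The order of any other mean is the odd integer $n\ge3$ for which

$$\Theta/\Theta_{\log}=1+\mu z^{n-1}+O(z^{n+1}),\qquad\mu\ne0 .$$

The power mean of exponent $p\ne1/3$ has $n=3$ and $\mu=(3p-1)/24$. This covers the arithmetic, geometric and harmonic means. For $p=1/3$ the order is $5$. For any mean of finite order,

$$\frac{b-a}{\Theta(a,b)}=z-\mu z^n+O(|z|^{n+2}).\tag{2.7}$$

**Lemma 2.2.** *Let $z_k=\log(D_{kk}^+/D_{kk})$. Then*

$$\mathcal Af=\sum_{k,l}\partial^h_{kl}(D_{kl}f)-\sum_k\partial_k^-\big(\bar F_k\bar f-\nu_k\partial_k^+f\big),\tag{2.8}$$

*where*

$$\nu_k=\mu D_{kk}z_k^{n-1}+O\big(|z_k|^n+h|z_k|+h^2\big).\tag{2.9}$$

*If $n=\infty$, the terms containing $n$ are absent.*

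**Proof.** Put $\chi(w)=1+w(\tfrac12-\vartheta)=\tfrac w2\coth\tfrac w2$. Then $\mathcal F_k=\widetilde B\bar f-\widehat D\chi(w)\partial_k^+f$. The identity $\partial_k^+(D_{kk}f)=(\partial_k^+D_{kk})\bar f+\bar D_{kk}\partial_k^+f$ gives (2.8) with

$$\nu_k=\widehat D\chi(w)-\bar D_{kk}.$$

Since $\chi'(w)=O(|w|)$, replacing $\bar F_k$ by zero changes $\nu_k$ by $O(h|z_k|+h^2)$. After this replacement, with $a=D_{kk}$ and $b=D_{kk}^+$, the viscosity equals

$$\frac{b-a}2\left(\coth\frac{b-a}{2\Theta(a,b)}-\coth\frac{z_k}2\right).$$

This vanishes for $\Theta_{\log}$. Otherwise it equals $\mu az_k^{n-1}+O(|z_k|^n)$, by (2.7). ∎

In the display in [11, §4.1], the weights $\vartheta$ and $1-\vartheta$ appear in the opposite order from (2.5). That order belongs to the opposite sign convention for the flux, and we read it as a misprint. For the arithmetic mean it only replaces $\nu_k$ by $-\nu_k$, so Section 3 also covers the printed formula, with $\mu=-1/12$. Section 4 uses the classical weights (2.5).

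## 3. Analysis of the discrete control problem

### 3.1 Stability

Since (2.6) need not preserve positivity, we use an energy estimate. Let $\Lambda=(1-\sum_k\partial^h_{kk})^{1/2}$, and define $\langle f,g\rangle_r=\langle\Lambda^rf,\Lambda^rg\rangle$ and $\|f\|_r^2=\langle f,f\rangle_r$. The symbol of $\Lambda$ is

$$\Lambda(\xi)=\Big(1+4h^{-2}\sum_k\sin^2(\pi h\xi_k)\Big)^{1/2}.$$

Three facts follow directly from this formula, and we use them without comment:

- Each first difference $\partial$ satisfies $\|\partial f\|_{r-1}\le\|f\|_r$.
- If $r'\le r$, then $\|f\|_r\le(C_d/h)^{r-r'}\|f\|_{r'}$.
- If $r_1\le r<r_2$ and $\eta>0$, then $\|f\|_r\le\eta\|f\|_{r_2}+C_\eta\|f\|_{r_1}$.

We also need grid versions of two standard product estimates.

**Lemma 3.1.** *(a) If $a$ is smooth, then $\|[\Lambda^r,a]f\|_{r'}\le C\|f\|_{r+r'-1}$. The constant depends on $d,r,r'$ and finitely many derivatives of $a$.*

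*(b) If $0<s<\alpha\le1$, then $\|af\|_s\le C\big(\|a\|_{L^\infty}\|f\|_s+[a]_\alpha\|f\|_0\big)$.*

**Proof.** The symbol $\Lambda(\xi)$ is at least $1$ and is $2\pi$-Lipschitz. Hence

$$\Lambda(\xi+\omega)^{r'}\,\big|\Lambda(\xi+\omega)^r-\Lambda(\xi)^r\big|\le C(1+|\omega|)^C\Lambda(\xi)^{r+r'-1}.$$

This proves (a) for $a=e^{2\pi i\omega\cdot x}$. Summing the Fourier series of $a$ gives the general case.

For (b), use the Gagliardo description

$$\|f\|_s^2\asymp\|f\|_0^2+h^d\sum_{y\ne0}|y|^{-d-2s}\|f(\cdot+y)-f\|_0^2,$$

where $y$ ranges over the periodic grid. It holds uniformly in $h$, because the last sum has symbol comparable to $|\xi|^{2s}$ when all $|\xi_k|\le N/2$. Now

$$\|(af)(\cdot+y)-af\|_0\le\|a\|_{L^\infty}\|f(\cdot+y)-f\|_0+[a]_\alpha|y|^\alpha\|f\|_0,$$

and $h^d\sum_{y\neq0}|y|^{2\alpha-2s-d}$ is bounded. ∎

**Lemma 3.2.** *Let $0<s<\alpha\le1$ and $L>0$. Suppose that each $\mathcal A^m$ has the form (2.8) with $D=D^0+D^1$, where $D^0$ is a symmetric matrix field on $\Omega$ with eigenvalues in $[\lambda_0,\lambda_0^{-1}]$, and*

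$$[D^0]_\alpha\le L,\qquad|D^1|\le Lh^s,\qquad|F|\le L,\qquad|\nu_k|\le Lh^{1-s}.$$

*If $f^{m+1}=f^m+\Delta t(\mathcal A^mf^m+R^m)$, then*

$$\max_m\|f^m\|_{s-1}^2+\Delta t\sum_{m<N_t}\|f^m\|_s^2\le C\Big(\|f^0\|_{s-1}^2+\Delta t\sum_{m<N_t}\|R^m\|_{s-2}^2\Big).$$

**Proof.** Fix $m$ and a small $\eta>0$. Mollify $D^0$ in space to obtain a smooth field $D^\sharp$ with the same eigenvalue bounds. By Lemma 3.1(b) and the bound $\|D^1_{kl}f\|_s\le Ch^{-s}\|D^1_{kl}f\|_0$, the mollification scale can be chosen independently of $h$ and $m$ so that

$$\|(D-D^\sharp)_{kl}f\|_s\le\eta\|f\|_s+C\|f\|_0.\tag{3.1}$$

We begin with the smooth part. Put $g=\Lambda^{s-1}f$, $X_k=\partial_k^0g$ and $X_k'=\frac12(\partial_k^+-\partial_k^-)g$. Then $X_k^2+X_k'^2=\frac12(|\partial_k^+g|^2+|\partial_k^-g|^2)$. Apply Lemma 3.1(a) and sum by parts, averaging the forward and backward forms of each diagonal term. This gives

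$$\begin{aligned}\sum_{k,l}\langle f,\partial^h_{kl}(D^\sharp_{kl}f)\rangle_{s-1}&=\sum_{k,l}\langle\partial^h_{kl}g,D^\sharp_{kl}g\rangle+O(\|g\|_1\|g\|_0)\\&=-\Big\langle X\cdot D^\sharp X+\sum_kD^\sharp_{kk}X_k'^2,\,1\Big\rangle+O(\|g\|_1\|g\|_0)\\&\le-\lambda_0\|f\|_s^2+C\|f\|_s\|f\|_{s-1}.\end{aligned}$$

By (3.1), the corresponding sum for $D-D^\sharp$ is at most $d^2\|f\|_s(\eta\|f\|_s+C\|f\|_0)$.

Next let $Y_k=\bar F_k\bar f-\nu_k\partial_k^+f$. The hypothesis on $\nu_k$ gives $\|Y_k\|_0\le C\|f\|_s$, so

$$|\langle f,\partial_k^-Y_k\rangle_{s-1}|\le C\|f\|_{2s-1}\|f\|_s .$$

Both $0$ and $2s-1$ lie in $[s-1,s)$. Taking $\eta$ small and interpolating, we obtain

$$\langle f,\mathcal Af\rangle_{s-1}\le-\tfrac12\lambda_0\|f\|_s^2+C\|f\|_{s-1}^2.\tag{3.2}$$

It remains to control the explicit time step. Lemma 3.1(a) gives $\|D_{kl}^\sharp f\|_s\le\lambda_0^{-1}\|f\|_s+C\|f\|_{s-1}$. Also $h\|Y_k\|_s\le Ch^{1-s}\|f\|_s$. Together with (3.1), these bounds show that for small $h$,

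$$h\|\mathcal Af\|_{s-1}\le C_d\sum_{k,l}\|D_{kl}f\|_s+h\sum_k\|Y_k\|_s\le C_1\|f\|_s+C\|f\|_{s-1},$$

where $C_1$ depends only on $d$ and $\lambda_0$. We require $16c_0C_1^2\le\lambda_0$. Expanding $\|f^{m+1}\|_{s-1}^2$ and using (3.2) then yields

$$\frac{\|f^{m+1}\|_{s-1}^2-\|f^m\|_{s-1}^2}{\Delta t}+\frac{\lambda_0}2\|f^m\|_s^2\le C\|f^m\|_{s-1}^2+C\|R^m\|_{s-2}^2 .$$

The discrete Grönwall inequality completes the proof. ∎

### 3.2 Convergence above the threshold

**Theorem 3.3.** *Assume (A), and let $\Theta$ have order $n\le\infty$. If $1/n<\alpha\le1$, $M>0$ and $0<r<\min(\alpha,n\alpha-1)$, then*

$$|V_h(\alpha,M)-V(\alpha,M)|\le\sup_{u\in U(\alpha,M)}|J_h(u)-J(u)|\le Ch^r .$$

**Proof.** Choose $s\in(0,\alpha)$ with $(n-1)\alpha+s-1\ge r$. For $u\in U(\alpha,M)$ we have $|z_k|\le Ch^\alpha$, so Lemma 2.2 gives $|\nu_k|\le Ch^{1-s+r}$. In particular,

$$\|\nu_k\partial_k^+f\|_0\le Ch^r\|f\|_s.$$

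Lemma 3.2 applies with $D^1=0$ and $R=0$, and gives $\Delta t\sum_{m<N_t}\|f^m\|_s^2\le C$.

Let $q$ solve (2.3) and put $q^m=q(\cdot,t_m)$. By the $C^{2+r,1+r/2}$ bound, the first difference of $q$ in time and its first and second differences in space approximate the corresponding derivatives to $O(h^r)$. Summing by parts in (2.8), we find

$$\begin{aligned}\frac{\langle q^{m+1},f^{m+1}\rangle-\langle q^m,f^m\rangle}{\Delta t}&=\big\langle (q_t+L_uq)(\cdot,t_m)+O(h^r),f^m\big\rangle-\sum_k\langle\partial_k^+q^{m+1},\nu_k\partial_k^+f^m\rangle\\&=-\langle G,f^m\rangle+O(h^r\|f^m\|_s).\end{aligned}$$

Summation over $m$ gives

$$\Delta t\sum_{m<N_t}\langle G,f^m\rangle+\langle K,f^{N_t}\rangle=\langle q^0,f^0\rangle+O(h^r).$$

The quadrature errors for the two integrals in (2.4) are $O(h^\alpha)$, and the result follows. ∎

### 3.3 Failure at and below the threshold

We measure the distance from a discrete solution to a smooth density by

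$$\operatorname{dist}_h(f,\rho)=\max_m\|f^m-\rho(\cdot,t_m)\|_{-1}+\Big(\Delta t\sum_{m<N_t}\|f^m-\rho(\cdot,t_m)\|_0^2\Big)^{1/2}.$$

The next lemma produces a prescribed drift from a small oscillation of the control.

**Lemma 3.4.** *Assume (A), (B) and $n<\infty$. Fix $v\in\operatorname{int}R_U$ and a smooth vector field $Z(x,t)$. For $\tau\in[0,1]$, let $\rho^\tau$ solve (2.1) with $u\equiv v$ and with $F$ replaced by $F+\tau Z$.*

*Whenever $h^{1/2}\le\varepsilon\le h^{1/n}$, there is a control $u^h$ such that*

$$|u^h-v|\le C\varepsilon,\qquad[u^h]_\alpha\le C\varepsilon h^{-\alpha}\quad(0<\alpha\le1),$$

*and whose discrete solution satisfies*

$$\operatorname{dist}_h(f,\rho^\tau)\le C\varepsilon,\qquad\text{where }\tau=\varepsilon^n/h .$$

*The constant $C$ does not depend on $\varepsilon$. In particular,*

$$J_h(u^h)=T\ell(v)+\int_0^T\!\!\int_\Omega G\rho^\tau+\int_\Omega K\rho^\tau(\cdot,T)+O(\varepsilon).\tag{3.3}$$

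**Proof.** Write $s=1/n$, $\rho=\rho^\tau$, $F^0=F(\cdot,v)$ and $D^0=D(\cdot,v)$. All derivatives of $\rho$ are bounded uniformly in $\tau\in[0,1]$. Unless a norm is named, $O(\cdot)$ denotes a uniform pointwise bound.

*Step 1: the control.* Divide $\mathbb Z/N\mathbb Z$ into consecutive blocks of six indices, with at most five indices left over. On each block set

$$P=(0,1,2,0,0,0),\qquad Q=(0,0,0,0,-1,-2),$$

and let $P=Q=0$ on the leftover indices. The forward increments on a block are

$$\Delta P=(1,1,-2,0,0,0),\qquad\Delta Q=(0,0,0,-1,-1,2).$$

They have disjoint supports. Their $n$-th powers have block averages $-\theta$ and $\theta$ respectively, where $\theta=(2^n-2)/6$.

Choose a constant $a_0$ so large that the functions

$$a_k=\Big(a_0^n-\frac{Z_k}{\mu\theta D^0_{kk}}\Big)^{1/n}$$

are positive, and hence smooth. Extend $P$ and $Q$ by linear interpolation, and define

$$\pi_k=a_k(x,t)P(x_k/h)+a_0Q(x_k/h),\qquad u^h=v+\varepsilon\sum_k\frac{\pi_k\,e_{j(k)}}{\partial_{u_{j(k)}}\log D_{kk}(x,v)} .$$

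This control is within $C\varepsilon$ of $v$ and has Lipschitz constant at most $C\varepsilon/h$. It therefore takes values in $R_U$ for small $h$ and satisfies the stated Hölder bounds.

At the nodes, set $\zeta_k=a_k\Delta P(x_k/h)+a_0\Delta Q(x_k/h)$. Then $h\partial_k^+\pi_k=\zeta_k+O(h)$. The difference quotients of $\pi_k$ in time and in the other spatial directions are bounded. We will show that

$$\tilde f=\rho\Big(1-\varepsilon\sum_i\pi_i\Big)$$

solves (2.6) up to a residual of size $O(\varepsilon)$ in $\|\cdot\|_{s-2}$.

*Step 2: the second-order terms.* Taylor expansion in the control gives

$$D_{kl}(x,u^h)\tilde f=D^0_{kl}\rho+\varepsilon\sum_ic_{kli}\pi_i+O(\varepsilon^2),$$

with uniformly smooth coefficients $c_{kli}(x,t)$. The normalization of $u^h$ makes $c_{kkk}=0$.

In every other term, one of the two differences in $\partial^h_{kl}$ is taken in a direction other than $i$. Applying that difference first shows that $\|\partial^h_{kl}(c_{kli}\pi_i)\|_{-1}\le C$. Consequently,

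$$\|\partial^h_{kl}(D_{kl}\tilde f-D^0_{kl}\rho)\|_{s-2}\le C\varepsilon+C\varepsilon^2h^{-s}\le C\varepsilon.\tag{3.4}$$

*Step 3: the viscosity term.* Since $h\le\varepsilon^2$, we have $z_k=\varepsilon\zeta_k+O(\varepsilon^2)$. By (2.9) and the definition of $\tilde f$,

$$\nu_k=\mu D^0_{kk}\varepsilon^{n-1}\zeta_k^{n-1}+O(\varepsilon^n+h\varepsilon),\qquad\partial_k^+\tilde f=-\frac\varepsilon h\rho\zeta_k+O(1).$$

Multiplying, and using $\varepsilon^n\le h$, gives

$$-\nu_k\partial_k^+\tilde f=\tau\mu D^0_{kk}\rho\,\zeta_k^n+O(\varepsilon).\tag{3.5}$$

Here $\zeta_k^n=a_k^n(\Delta P)^n+a_0^n(\Delta Q)^n$. The averages of $(\Delta P)^n$ and $(\Delta Q)^n$ over $\mathbb Z/N\mathbb Z$ are $-\theta+O(h)$ and $\theta+O(h)$. After these averages are subtracted, both sequences have bounded periodic partial sums. The choice of $a_k$ therefore gives

$$\mu D^0_{kk}\rho\,\zeta_k^n=Z_k\rho+h\partial_k^+\Phi_k+O(h)\tag{3.6}$$

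for a bounded grid function $\Phi_k$. The contribution of $\Phi_k$ to the residual satisfies

$$\|h\partial^h_{kk}\Phi_k\|_{s-2}\le Ch^{1-s}\le C\varepsilon .$$

*Step 4: conclusion.* The remaining flux in (2.8), evaluated at $\tilde f$, is $F_k^0\rho+O(\varepsilon)$. By (3.4)–(3.6), up to an error $O(\varepsilon)$ in $\|\cdot\|_{s-2}$,

$$\mathcal A\tilde f=\sum_{k,l}\partial^h_{kl}(D^0_{kl}\rho)-\sum_k\partial_k^-\big((F^0_k+\tau Z_k)\rho\big).$$

The right side is $\rho_t+O(h)$. The time difference quotient of $\tilde f$ is $\rho_t+O(\varepsilon)$, and $f^0-\tilde f^0=O(\varepsilon)$.

Finally, $|D-D^0|\le Ch^s$ and $|\nu_k|\le Ch^{1-s}$. Lemma 3.2 thus applies to $f-\tilde f$. Since $\tilde f=\rho+O(\varepsilon)$, it gives the bound on $\operatorname{dist}_h$. Formula (3.3) follows because $G$ and $K$ are smooth and $\ell$ is Lipschitz. ∎

To state the consequences, let

$$V_0=T\min\ell+T\min G+\min K .$$

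This would be the optimal value if probability mass could be moved anywhere, instantly and at no cost.

**Theorem 3.5.** *Assume (A) and (B), and let $\Theta$ have order $n<\infty$.*

*(a) Let $v\in\operatorname{int}R_U$, and let $\rho$ be any smooth positive curve of probability densities with $\rho(\cdot,0)=\rho_0$. There are controls $u^h$, bounded in $C^{1/n}$ and converging to $v$ in $C^\alpha$ for every $\alpha<1/n$, whose discrete solutions satisfy $\operatorname{dist}_h(f,\rho)\le Ch^{1/n}$.*

*(b) There is $c_*>0$ such that $V(\alpha,M)\ge V_0+c_*$ for all $\alpha$ and $M$. However, for every $\alpha<1/n$ and $M>0$,*

$$\limsup_{h\to0}V_h(\alpha,M)\le V_0 ,$$

*and $V_h(\alpha,M)\to V_0$ if $D$ is diagonal. At the critical exponent, $\limsup_{h\to0} V_h(1/n,M)\le V_0+c_*/2$ for all sufficiently large $M$.*

*(c) If $1/n<\alpha<1/(n-1)$ and $M>0$, then for some $c>0$,*

$$\sup_{u\in U(\alpha,M)}|J_h(u)-J(u)|\ge c\,h^{n\alpha-1}.$$

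**Proof.** (a) Solve the periodic Poisson equation

$$-\Delta\phi=\rho_t+\nabla\cdot(F(\cdot,v)\rho)-\sum_{k,l}\partial_{x_k}\partial_{x_l}(D_{kl}(\cdot,v)\rho),$$

whose right side has mean zero. With $Z=\nabla\phi/\rho$, we have $\rho^1=\rho$. Apply Lemma 3.4 with $\varepsilon=h^{1/n}$.

(b) By (2.2), the function $t\mapsto\int G\rho-\min G$ has a Lipschitz constant independent of the control. It is nonnegative. It is positive at $t=0$, because $\rho_0>0$ and $G$ is not constant. Its time integral is therefore at least some $c_*>0$, which proves the lower bound on $V$.

Now fix $\eta>0$. Take smooth positive densities concentrated near a minimum point of $G$ and near a minimum point of $K$. Smooth time-dependent convex combinations of these two densities and $\rho_0$ give a curve $\rho$ starting at $\rho_0$ such that

$$\int_0^T\!\!\int_\Omega G\rho+\int_\Omega K\rho(\cdot,T)\le T\min G+\min K+\eta .$$

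Choose an interior point $v$ with $T\ell(v)\le T\min\ell+\eta$. By (3.3), the controls from (a) satisfy $\limsup J_h(u^h)\le V_0+2\eta$. If $\alpha<1/n$, they eventually belong to $U(\alpha,M)$ for every $M>0$. They also belong to $U(1/n,M)$ once $M$ exceeds a constant depending on $\eta$. This proves both upper bounds.

Suppose that $D$ is diagonal. We have $w\to0$ uniformly over $U(\alpha,M)$, so (2.5) and $c_0\le\lambda_0/(4d)$ show that the update (2.6) has nonnegative coefficients. It also conserves mass. Hence $J_h\ge V_0$ on $U(\alpha,M)$.

(c) Fix an interior point $v$, let $q$ solve (2.3) with $u\equiv v$, and take $Z=\nabla q$. This field is smooth, and it is not identically zero because $G$ is not constant. Apply Lemma 3.4 with $\varepsilon=c_1h^\alpha$, where $c_1$ is small enough that $u^h\in U(\alpha,M)$. This choice of $\varepsilon$ is allowed because $1/n<\alpha<1/2$.

Taking $\varphi=q$ in (2.2) gives $J(u^h)=J(v)+O(\varepsilon)$. Testing the equation for $\rho^\tau$ with $q$ and using (3.3) gives

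$$J_h(u^h)=J(v)+\tau\int_0^T\!\!\int_\Omega\rho^\tau|\nabla q|^2+O(\varepsilon).$$

By the maximum principle, $\rho^\tau$ has a positive lower bound independent of $\tau$. Moreover, $\tau=c_1^nh^{n\alpha-1}$ and $\varepsilon=o(\tau)$, since $(n-1)\alpha<1$. The claim follows. ∎

Combining Theorems 3.3 and 3.5 singles out one mean.

**Corollary 3.6.** *Assume (A) and (B). Then $V_h(\alpha,M)\to V(\alpha,M)$ for all $\alpha\in(0,1]$ and $M>0$ if and only if $\Theta=\Theta_{\log}$.*

Using $\Theta_{\log}$ amounts to integrating $\partial_{x_k}D_{kk}/D_{kk}$ exactly across each cell, as the weights of Pareschi and Zanella [12] do. The corollary shows that no other mean works for all Hölder classes.

## 4. The SIRS model

We now drop (A) and (B) and turn to the model of [11], which extends the study of time-dependent controls in [10]. Here $x=(S,I)\in\Omega=[0,1]^2$, the boundary condition is zero flux, and $R=1-S-I$. The drift is

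$$F_1=\delta(1-S)-(1-u_1)\beta SI+(1-u_2)\lambda R,\qquad F_2=(1-u_1)\beta SI-((1+u_3)\gamma+\delta)I.$$

The diffusion matrix has $D_{12}=-\tfrac12((1-u_1)\sigma_\beta SI)^2$ and

$$D_{11}=-D_{12}+\tfrac12((1-u_2)\sigma_\lambda R)^2,\qquad D_{22}=-D_{12}+\tfrac12((1+u_3)\sigma_\gamma I)^2 .$$

We use the data of [11, §5]:

- The rates are $\beta=3$, $\gamma=1$, $\lambda=0.5$ and $\delta=0.01$.
- The noise amplitudes are $\sigma_\beta=\sigma_\lambda=\sigma_\gamma=0.5$, and $T=2$.
- The control box is $R_U=[0,1]^2\times[0,0.5]$, and $\ell(u)=0.02|u|_1+0.025|u|_2^2$.
- The density $\rho_0$ is proportional to $\exp(-10((S-0.99)^2+(I-0.01)^2))$.
- In Scenario 1, $G=I$. In Scenario 2, $G=100(I-0.08)_+$. In both, $K=0$.

The unknowns and the sums defining $J_h$ are taken on the interior nodes $(ih,jh)$, $1\le i,j\le N-1$. We assume that, when $D_{12}\equiv0$, the boundary condition sets the numerical flux through the outer faces to zero. The boundary treatment of cross-diffusion is arbitrary, as is the convention for $\mathcal F_1$ where $D_{11}$ vanishes. As before, $\Delta t\le c_0h^2$ for a sufficiently small constant $c_0$.

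We first show that a small sawtooth in the treatment control removes the infection from the discrete model.

**Lemma 4.1.** *Let $\Theta$ have order $n<\infty$. There are $\varepsilon_0,C>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, there is a control $u=(1,0,u_3(I))$ with $0\le u_3\le2\varepsilon$ and $[u]_\alpha\le2\varepsilon h^{-\alpha}$ for all $\alpha\in(0,1]$, such that the $I$-marginals of the discrete solution are nonnegative and*

$$\Delta t\sum_{m<N_t}\langle I,f^m\rangle\le C\,(h/\varepsilon^n)^{1/2}.$$

**Proof.** Let $\pi_j$ be the $3$-periodic sequence $(0,1,2)$ if $\mu>0$, and $(2,1,0)$ if $\mu<0$. Put $y_j=jh$, set $u_3(y_j)=\varepsilon\pi_j$, and interpolate linearly.

Since $u_1=1$, we have $D_{12}=0$, and $F_2$ and $D_{22}$ do not depend on $S$. At height $y_j$,

$$F_2=O(y_j),\qquad D_{22}=d_jy_j^2,\qquad d_j=\tfrac12\sigma_\gamma^2(1+\varepsilon\pi_j)^2 .$$

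Sum the scheme over the $S$-index. The horizontal fluxes cancel, and the marginal $p_j^m=h^2\sum_if^m_{ij}$ satisfies

$$p_j^{m+1}=p_j^m+\Delta t\big(r^+_{j-1}p^m_{j-1}+r^-_{j+1}p^m_{j+1}-(r_j^++r_j^-)p_j^m\big).$$

On the face between $j$ and $j+1$, formula (2.5) gives $h^2r_j^+=\widehat D\,\mathfrak B(-w)$ and $h^2r^-_{j+1}=\widehat D\,\mathfrak B(w)$. Rates across the outer faces are zero.

We compare these rates with $3$-periodic ones. Define

$$\Theta_j=\Theta(d_j,d_{j+1}),\qquad w_j=-\frac{d_{j+1}-d_j}{\Theta_j},\qquad a_j^+=\Theta_j\mathfrak B(-w_j),\qquad a_{j+1}^-=\Theta_j\mathfrak B(w_j).$$

By homogeneity of $\Theta$, we have $\widehat D=y_j^2(\Theta_j+O(1/j))$ and $w=w_j+O(1/j)$. Hence, across interior faces,

$$h^2r_j^\pm=a_j^\pm y_j^2+O(hy_j),\tag{4.1}$$

uniformly in $j$ and $\varepsilon$. The rates are nonnegative and at most $C/h^2$. Each $p^m$ is therefore a probability vector when $c_0$ is small.

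Next we compute the bias accumulated over one period. We have $a_j^+/a_{j+1}^-=e^{w_j}$. The numbers

$$z_j=\log(d_{j+1}/d_j)=2\varepsilon(\pi_{j+1}-\pi_j)+O(\varepsilon^2)$$

sum to zero over a period. Thus (2.7) gives

$$3\kappa:=\log\prod_{j=1}^3\frac{a_j^-}{a_j^+}=-\sum_{j=1}^3w_j=|\mu|(2^n-2)(2\varepsilon)^n+O(\varepsilon^{n+1}).$$

In particular, $\kappa\asymp\varepsilon^n$ when $\varepsilon_0$ is small.

We turn this bias into a Lyapunov function. Set

$$\psi_0=1,\qquad\psi_j=e^{-\kappa}\frac{a_j^-}{a_j^+}\psi_{j-1},\qquad\varphi_j=h\sum_{i=0}^{j-1}\psi_i .$$

The sequence $\psi_j$ is $3$-periodic and lies in $[\frac12,2]$ for small $\varepsilon_0$. Hence $0\le\varphi_j\le2$. With $\tau=\varepsilon^n/h$, equation (4.1) gives, for $2\le j\le N-2$,

$$h(r_j^+\psi_j-r_j^-\psi_{j-1})=-(1-e^{-\kappa})a_j^-\psi_{j-1}\frac{y_j^2}h+O(y_j)\le C-c\tau y_j^2 .$$

The final bound also holds at $j=N-1$, where a positive term is omitted. It holds at $j=1$ because the left side is then $O(h)$ and $\tau y_1^2\le1$.

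Multiplying by $\Delta t\,p_j^m$ and summing over $j$, we obtain

$$\sum_j\varphi_j(p_j^{m+1}-p_j^m)\le\Delta t\Big(C-c\tau\sum_jy_j^2p_j^m\Big).$$

Summation over $m$ yields $\Delta t\sum_{m<N_t}\sum_jy_j^2p_j^m\le C/\tau$. The Cauchy–Schwarz inequality completes the proof. ∎

In the continuous model, no control can remove the infection this quickly. By a *weak solution* we mean a curve of probability densities with $D_{kl}\rho\in L^1(0,T;W^{1,1}(\Omega))$ that starts at $\rho_0$ and satisfies, for every smooth $\varphi$ on $\Omega$,

$$\frac d{dt}\int_\Omega\varphi\rho=\int_\Omega\Big(\rho F\cdot\nabla\varphi-\sum_{k,l}\partial_{x_l}(D_{kl}\rho)\,\partial_{x_k}\varphi\Big).$$

This includes the solutions considered in [11], for every choice of Lipschitz bound.

**Lemma 4.2.** *For every measurable control with values in $R_U$, every corresponding weak solution satisfies*

$$\int_\Omega I\rho(\cdot,t)\ge0.172\,e^{-1.51t}.$$

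**Proof.** Take $\varphi=g(I)=I-I^3/3$, so that $0\le g\le I$, $g'\ge0$ and $g'(1)=0$. Integrate the diffusion term by parts. There is no contribution from $I=1$. There is none from $I=0$ or $S=0$ either, because $D_{22}=O(I^2)$, $D_{12}=O(S^2)$ and $\rho$ is integrable. Hence

$$\frac d{dt}\int_\Omega g\rho=\int_\Omega(F_2g'+D_{22}g'')\rho-\int_{\{S=1\}}D_{12}\rho\,g'\,dI .$$

The boundary contribution is nonnegative, since $D_{12}\le0$. For every control value, $F_2\ge-1.51I$ and $2D_{22}\le0.8125I^2$. Thus

$$F_2g'+D_{22}g''\ge-1.51I+0.6975I^3\ge-1.51g,$$

and so $\int I\rho(\cdot,t)\ge e^{-1.51t}\int g\rho_0$.

The $I$-marginal of $\rho_0$ is proportional to $e^{0.2I}e^{-10I^2}$. Both $g$ and $e^{0.2I}$ are increasing, so Chebyshev's integral inequality gives

$$\int_\Omega g\rho_0\ge\frac{\int_0^1g(I)e^{-10I^2}dI}{\int_0^1e^{-10I^2}dI}\ge\frac{(1-e^{-10})/20-1/600}{\frac12\sqrt{\pi/10}}>0.172 .$$

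This proves the lemma. ∎

**Theorem 4.3.** *Consider the SIRS problem and the discretization described above, with any mean of order $n<\infty$. In both scenarios, for every $\alpha<1/n$ and $M>0$,*

$$\limsup_{h\to0}V_h(\alpha,M)\le0.09 .$$

*The same bound holds for the infimum over all grid controls with values in $R_U$. In contrast, every control and corresponding weak solution of the continuous problem have cost greater than $0.108$ in Scenario 1, and greater than $2$ in Scenario 2.*

**Proof.** Choose $\alpha'\in(\alpha,1/n)$ and apply Lemma 4.1 with $\varepsilon=h^{\alpha'}$. The resulting controls belong to $U(\alpha,M)$ for small $h$, and $h/\varepsilon^n\to0$. In both scenarios, $G$ depends only on $I$ and satisfies $0\le G\le100I$. The discrete state cost therefore tends to zero. The control cost tends to $T\ell(1,0,0)=0.09$.

For the continuous problem we use $\ell\ge0$ and Lemma 4.2.

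**Scenario 1.** Here

$$J\ge0.172\,\frac{1-e^{-3.02}}{1.51}>0.108 .$$

**Scenario 2.** Since $G\ge0$ and $G\ge100(I-0.08)$,

$$J\ge100\int_0^{1/2}\big(0.172\,e^{-1.51t}-0.08\big)\,dt>2 .$$

This completes the proof. ∎

## 5. Conclusion

For periodic uniformly elliptic problems satisfying (A) and (B), and with the usual face averages, convergence of the discrete optimal values survives when the Lipschitz bound on the controls is weakened to any Hölder bound of exponent greater than $1/3$. No smaller exponent suffices, and neither does the exponent $1/3$ with a large bound. Logarithmic face averages give convergence for every positive exponent. For the SIRS problem with only box constraints and the usual face averages, the true optimal value in Scenario 2 exceeds $2$, while the discrete values have upper limit at most $0.09$.

These statements concern global discrete optima under mesh refinement. They do not show that the SQH iteration finds the sawtooth controls, or that the policies computed on the $50\times50$ grid of [11] are affected by them. We have also not proved convergence above the threshold for the degenerate SIRS equation, since Lemma 3.2 uses periodicity and uniform ellipticity.
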